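# An elementary proof of quantum rare event sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcomes that matter most in a risk model are often individually improbable, and no list of them is available. Guo et al. recently gave a quantum algorithm that samples the outcomes of probability at most $\Delta$ with $\mathcal O(\log(1/\epsilon)/\sqrt{p_{\rm rare}\Delta})$ queries, where $p_{\rm rare}$ is their total mass. Their proof imports a block encoding of amplitudes, quantum singular value transformation, and a polynomial approximation of the rectangle function. We give a short, self-contained proof that needs none of these. Rare events are recognized by one phase estimation, whose error is bounded with Parseval's identity. They are amplified by a recursion that follows the triple-angle formula. The argument also avoids a term $\log(1/p_{\rm rare})$ that the original analysis incurs when $p_{\rm rare}$ is much smaller than $\epsilon$.

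## I. Introduction

To study how a stochastic model behaves in unusual circumstances, one would like to sample only its improbable outcomes. Classically, deciding whether an outcome has probability below $\Delta$ takes about $1/\Delta$ samples. Guo et al. [1] showed that a quantum computer can sample all such outcomes in their correct proportions, at a cost proportional to $1/\sqrt\Delta$. It can also prepare their coherent superposition.

The obstacle is that amplitude amplification [2] needs a test for rarity, and none is supplied. Ref. [1] builds one from three general theorems. The first places the amplitudes of a state on the diagonal of a block-encoded matrix [3]. The second approximates a rectangle function by a polynomial, and the third applies that polynomial to the matrix [4]. The resulting filter lets a little of every common event through, and amplification enlarges this leak along with the signal.

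Here, we prove the main theorem of Ref. [1] from first principles. The algorithm is assembled from known ideas: estimating outcome probabilities in superposition [5, 6], phase estimation with a B-spline window [7], and the alternation of amplification with error reduction due to Høyer, Mosca and de Wolf [8]. Our contribution is a short analysis, which quotes no theorem from these works. The useful part of the state has an exact formula at every stage, so only one real number has to be tracked.

## II. Results

**Rare event sampling.** Let $P$ be a distribution on $n$-bit strings, accessed through a unitary with
$$U_P|0\rangle=|P\rangle=\sum_x\sqrt{P(x)}\,|x\rangle .$$
A query is one use of $U_P$ or $U_P^\dagger$. Fix a threshold $\Delta\in(0,1]$, a precision $\epsilon\in(0,\frac12]$ and a constant $\alpha\in(0,1]$. The rare set and the ambiguous region are
$$\mathcal R=\{x:P(x)\le\Delta\},\qquad \mathcal S=\{x:\Delta<P(x)\le(1+\alpha)\Delta\}.$$
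Write $p=p_{\rm rare}=P(\mathcal R)$, assumed positive, and $\zeta=P(\mathcal S)/p$. A larger $\alpha$ could only increase $\zeta$, so $\alpha\le1$ is no restriction. The targets are the conditional distribution $P_{\mathcal R}=P(\,\cdot\mid\mathcal R)$ and the state $|P_{\mathcal R}\rangle=\sum_x\sqrt{P_{\mathcal R}(x)}|x\rangle$.

Call an $n$-qubit state $\rho$ *$\eta$-accurate* if
$$\langle x|\rho|x\rangle\ge(1-\eta)P_{\mathcal R}(x)\ \text{ for all }x,\qquad\text{and}\qquad\langle P_{\mathcal R}|\rho|P_{\mathcal R}\rangle\ge1-\eta .$$
Measuring such a state gives a distribution whose total variation distance from $P_{\mathcal R}$ is $\sum_x\max\{0,P_{\mathcal R}(x)-\langle x|\rho|x\rangle\}\le\eta$.

**Quantum algorithm.** The following is Result 3 of Ref. [1], with explicit error constants. That statement leaves open whether $p$ is known, so we prove it under both readings.

**Result 1** (Quantum rare event sampling). *Let*
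$$T=\frac{1}{\sqrt{p\Delta}}\log\frac1\epsilon .$$

*(a) If $p$ is known, a unitary circuit with $\mathcal O(T)$ queries leaves a $6(\epsilon+\zeta)$-accurate state in its output register.*

*(b) If $p$ is unknown, an algorithm with $\mathcal O(T)$ expected queries outputs a $(2\epsilon+\zeta)$-accurate state.*

The proof has two components, given in full in Methods.

1. *Probability thresholding.* The Grover iterate that searches for $x$ in $|P\rangle$ has eigenvalues at distance $2\sqrt{P(x)}$ from $1$. Phase estimation therefore tests whether $x$ is rare. Running the test and undoing it multiplies the amplitude of $|x\rangle$ by exactly the acceptance probability.

2. *Rare-event amplification.* We alternate one Grover step with one filter. The Grover step roughly triples every surviving amplitude, while the permitted leak of the filters falls by a factor of four each time. The rare part thus grows while the leak shrinks.

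## III. Discussion

The second component is needed to obtain the bound as stated. With a single filter of error $\delta$, the error estimate in Ref. [1] contains the term $\delta^2/p$. The proof of its Theorem S4 absorbs this term by taking the precision smaller than $p$. For unrestricted $\epsilon$, that argument gives $\mathcal O(\log(1/(\epsilon p))/\sqrt{p\Delta})$ queries. If this weaker bound is enough, Lemma 1 below replaces all three imported theorems, and ordinary amplitude amplification finishes the proof.

The direct construction also asks less of the oracle. It never uses a controlled $U_P$. Its sampling guarantee still holds if $U_P$ attaches a phase or a garbage state to each $|x\rangle$, since the test depends only on the weight of $x$.

The theorem concerns queries, and we have not optimized other resources. With the workspace reuse described in Methods B, circuit (a) has $n+\mathcal O(\log(2T))$ ancillas. This matches the $\mathcal O(n)$ count in the appendix of Ref. [1] when $T\le2^{\mathcal O(n)}$, and exceeds it otherwise.

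## IV. Methods

Each circuit acts on an $n$-qubit output register and on ancillas. It *implements* an operator $F$ if its block between all-zero ancilla states equals $F$. The *clean output* of a circuit $A$ is the unnormalized vector
$$v=(\langle0|_{\rm anc}\otimes I)\,A|0\rangle .$$
If $A$ is followed by an implementation of $F$ on fresh ancillas, the clean output becomes $Fv$.

### A. Probability thresholding

**Lemma 1** (Filter). *Let $0\le a<b\le a+1$ and $0<\delta\le\frac12$. With $\mathcal O(\log(1/\delta)/(b-a))$ queries one can implement $F=\sum_xf(x)|x\rangle\langle x|$, where $0\le f\le1$ and*
$$f(x)\ge1-\delta\ \text{ if }\sqrt{P(x)}\le a,\qquad f(x)\le\delta\ \text{ if }\sqrt{P(x)}\ge b .$$

*Proof.* Fix $x$ and write $\sqrt{P(x)}=\sin\theta$. The product of reflections
$$G_x=(2|P\rangle\langle P|-I)(I-2|x\rangle\langle x|)$$
rotates the plane spanned by $|P\rangle$ and $|x\rangle$ by $2\theta$. Hence $|P\rangle$ is a superposition of orthogonal eigenvectors with eigenvalues $\lambda=e^{\pm2i\theta}$, and $|1-\lambda|=2\sqrt{P(x)}$. (If $P(x)$ is $0$ or $1$, then $|P\rangle$ is itself such an eigenvector.)

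Put $M=\lceil6/(b-a)\rceil$, $m=\lceil\log_4(1/\delta)\rceil$ and $L=(m+1)M$. Define $w\in\mathbb R^L$ by
$$D(z)=1+z+\dots+z^{M-1},\qquad D(z)^{m+1}=\sum_{k=0}^{L-1}w_kz^k .$$
The test prepares $\|w\|^{-1}\sum_kw_k|k\rangle\otimes G_x^k|P\rangle$. It measures the first register in the Fourier basis $L^{-1/2}\sum_k\omega^k|k\rangle$, where $\omega^L=1$, and accepts if $|1-\omega|\le a+b$. Let $f(x)$ be its acceptance probability.

The outcome distribution is a mixture over the eigenvectors, so it suffices to treat one eigenvalue $\lambda$. Outcome $\omega$ then has probability
$$\frac{|D(\lambda\bar\omega)|^{2m+2}}{L\|w\|^2}.$$
Call $\omega$ *wrong* if it rejects when $|1-\lambda|\le2a$, or accepts when $|1-\lambda|\ge2b$. By the triangle inequality, a wrong $\omega$ has $|\lambda-\omega|\ge b-a$. Summing the geometric series then gives $|D(\lambda\bar\omega)|\le2/|\lambda-\omega|\le M/3$.

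Parseval's identity gives $\sum_\omega|D(\lambda\bar\omega)|^2=LM$, and Cauchy–Schwarz gives $L\|w\|^2\ge(\sum_kw_k)^2=M^{2m+2}$. Therefore
$$\Pr[\text{wrong}]\le\frac{(M/3)^{2m}\,LM}{M^{2m+2}}=\frac{m+1}{9^m}\le4^{-m}\le\delta .$$

Let $V_x$ be the test without its measurement, and let $\Pi_{\rm acc}$ project onto the accepting outcomes. The string $x$ enters $V_x$ only through a sign flip, so it can be read coherently from the output register. A controlled $G_x$ takes two queries, with the control placed on the middle factor of $U_P(2|0\rangle\langle0|-I)U_P^\dagger$ and on the sign flip.

Now apply $V_x$, flip one more ancilla on rejection, and apply $V_x^\dagger$. This takes at most $4L$ queries. It implements the diagonal operator with entries $\langle0|V_x^\dagger\Pi_{\rm acc}V_x|0\rangle=f(x)$. ∎

### B. Rare-event amplification

We use the usual Grover step [2] in the following form.

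**Lemma 2** (Tripling). *If $A$ has clean output $v$, a circuit with three uses of $A$ or $A^\dagger$ has clean output $(3-4\|v\|^2)v$.*

*Proof.* Let $\Pi$ project onto all-zero ancillas and let $|\phi\rangle=A|0\rangle$. Then
$$A(I-2|0\rangle\langle0|)A^\dagger(2\Pi-I)|\phi\rangle=2\Pi|\phi\rangle+(1-4\|v\|^2)|\phi\rangle .$$
Apply $\Pi$ to both sides. ∎

*Proof of Result 1(a).* Let $F_k$ be the filter of Lemma 1 with $a=\sqrt\Delta$, $b=\sqrt{(1+\alpha)\Delta}$ and error $\delta_k=\epsilon/4^{k+1}$. It costs $\mathcal O((k+1)\Lambda)$ queries, where $\Lambda=\log(1/\epsilon)/\sqrt\Delta$. Note that
$$\sum_{k\ge0}\delta_k=\frac\epsilon3,\qquad\sum_{k\ge0}9^k\delta_k^2=\frac{\epsilon^2}7. \tag{1}$$
Put $\psi_k=F_k\cdots F_0|P\rangle/\sqrt p$. The filters together multiply a rare amplitude by at least $1-\epsilon/3$, and an amplitude outside $\mathcal R\cup\mathcal S$ by at most $\delta_k$. Hence
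$$\langle x|\psi_k\rangle\ge\Big(1-\frac\epsilon3\Big)\sqrt{P_{\mathcal R}(x)}\ \text{ for all }x,\qquad1-\epsilon\le\|\psi_k\|^2\le1+\zeta+\frac{\delta_k^2}p. \tag{2}$$

*The circuit.* Let $K=\lceil\log_3(2/\sqrt p)\rceil$ and $s_k=\sin(3^{k-K}\pi/2)$. Then
$$s_0\le2\cdot3^{-K}\le\sqrt p,\qquad s_{k+1}=3s_k-4s_k^3,\qquad s_K=1 .$$
The circuit $A_0$ prepares $|P\rangle$, rotates one ancilla to have amplitude $s_0/\sqrt p$ on $|0\rangle$, and applies $F_0$. The circuit $A_{k+1}$ is the tripling of $A_k$ followed by $F_{k+1}$. We run $A_K$, whose cost is
$$3^K+\sum_{k=0}^K3^{K-k}\,\mathcal O((k+1)\Lambda)=\mathcal O(3^K\Lambda)=\mathcal O(T).$$

*Accuracy.* By Lemma 2, the clean output of $A_k$ is exactly $u_k\psi_k$, where
$$u_0=s_0,\qquad u_{k+1}=3u_k-4\|\psi_k\|^2u_k^3 .$$
This is the recursion for $s_k$, apart from the factor $\|\psi_k\|^2$. The multiplier in Lemma 2 has modulus at most $3$, so
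$$|u_k|,\ s_k\ \le\ 2\cdot3^{k-K}\ \le\ 3^k\sqrt p. \tag{3}$$
For $k<K$, both numbers lie in $[-\frac23,\frac23]$, where $t\mapsto3t-4t^3$ is $3$-Lipschitz. Thus (2) gives
$$|u_{k+1}-s_{k+1}|\le3|u_k-s_k|+4|u_k|^3\Big(\epsilon+\zeta+\frac{\delta_k^2}p\Big).$$
Unroll this inequality. By (3), we have $3^{K-1-k}|u_k|\le\frac23$, $\sum_{k<K}u_k^2\le\frac12$ and $u_k^2/p\le9^k$. Together with (1), these give
$$|u_K-1|\le\frac83\sum_{k<K}u_k^2\Big(\epsilon+\zeta+\frac{\delta_k^2}p\Big)\le\frac83\Big(\frac{\epsilon+\zeta}2+\frac{\epsilon^2}7\Big)\le2(\epsilon+\zeta).$$

We may assume $6(\epsilon+\zeta)<1$, since otherwise every state is accurate enough. By (2), the clean output $v=u_K\psi_K$ then satisfies
$$\langle x|v\rangle\ge\big(1-3(\epsilon+\zeta)\big)\sqrt{P_{\mathcal R}(x)}\quad\text{for all }x .$$
The state of the output register obeys $\rho\succeq|v\rangle\langle v|$, so it is $6(\epsilon+\zeta)$-accurate. ∎

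### C. Unknown rare-event mass

*Proof of Result 1(b).* For $0\le i\le j$, let $A_{ij}$ be the same recursion with the filters $F_i,\dots,F_j$ and no initial rotation. This circuit does not depend on $p$. Its clean output is
$$v_{ij}=u_{ij}\psi_{ij},\qquad\psi_{ij}=\frac{F_j\cdots F_i|P\rangle}{\sqrt p},\qquad u_{ij}=\sqrt p\,\prod_{k=i}^{j-1}\big(3-4\|v_{ik}\|^2\big),$$
and $\psi_{ij}$ satisfies (2) with $k=j$.

In round $j=0,1,2,\dots$, run each of $A_{0j},\dots,A_{jj}$ five times, measuring the ancillas after each run. Return the output register the first time they are all zero.

*Cost.* Round $j$ takes $\sum_{i\le j}\mathcal O(3^{j-i}(i+1)\Lambda)=\mathcal O(3^j\Lambda)$ queries. With $K$ as before, we claim that for every $i$,
$$\sum_{j=i}^{i+K}\|v_{ij}\|^2\ge\frac14. \tag{4}$$
Otherwise, the inequality $\prod_k(1-y_k)\ge1-\sum_ky_k$ for $y_k\in[0,1]$ would give $u_{i,i+K}\ge3^K\sqrt p\,(1-\frac13)\ge\frac43$. Then $\|v_{i,i+K}\|\ge\frac43(1-\frac\epsilon3)>1$, which is impossible.

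Applying (4) to $i=0,\dots,t-1$ shows that round $K+t$ is reached with probability at most $e^{-5t/4}$. Since $e^{5/4}>3$, the algorithm halts almost surely and its expected cost is $\mathcal O(3^K\Lambda)=\mathcal O(T)$.

*Accuracy.* Let $r_{ij}\le5$ be the expected number of runs of $A_{ij}$. The output state is
$$\rho=\sum_{i\le j}r_{ij}u_{ij}^2\,|\psi_{ij}\rangle\langle\psi_{ij}| .$$
Put $\sigma=\sum_{i\le j}r_{ij}u_{ij}^2$. Taking the trace, and using (1), (2) and $u_{ij}^2\le9^{j-i}p$, we get
$$1\le(1+\zeta)\sigma+5\sum_{i\le j}9^{j-i}\delta_j^2\le(1+\zeta)\sigma+\epsilon^2 .$$
Hence $(1-\epsilon/3)^2\sigma\ge1-2\epsilon-\zeta$. The first inequality in (2) now shows that $\rho$ is $(2\epsilon+\zeta)$-accurate. ∎

*Workspace reuse.* Before each filter in Methods B, flip a fresh qubit unless all ancillas are zero. A flagged branch cannot contribute to the clean output of that filter, so all filters may share one workspace. Circuit (a) then has $n+\log_2L+K+\mathcal O(1)$ ancillas, where $L$ is taken from the last filter.

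## Appendix A. General rare event sampling

Problem S1 of Ref. [1] defines rarity by $P$, with $\alpha=\frac12$, but draws samples from a second distribution $Q$. To sample in this setting, start the recursion from $U_Q|0\rangle$ and keep the same filters. Both proofs apply unchanged with $p=Q(\mathcal R)$ and $\zeta=Q(\mathcal S)/p$. They use $\mathcal O(T)$ queries to $U_P$ and $\mathcal O(1/\sqrt p)$ queries to $U_Q$, in expectation when $p$ is unknown.

That problem also has a decision step, which is absent from the main theorem. One must distinguish $p\ge p_1$ from $p\le p_2$, given that $p_1-p_2>\epsilon+Q(\mathcal S)$. Let $q\ge Q(\mathcal S)$ be a known bound such that $g=p_1-p_2-q\ge\epsilon$. The promise always supplies one.

Apply one filter of error $\epsilon/8$ to $U_Q|0\rangle$. The clean output has squared norm at least $p_1-\epsilon/4$ in the first case, and at most $p_2+q+\epsilon/4$ in the second. The square roots of these two numbers differ by at least $g/(4\sqrt{p_1})$. The test of Lemma 1 works for any state and any projector, so it decides between the cases with $\mathcal O(\sqrt{p_1}/g)$ uses of this circuit. For $q\le(p_1-p_2)/2$, this is the count $\mathcal O(1/(\sqrt{p_1}-\sqrt{p_2}))$ in Theorem S4 of Ref. [1].

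Some such restriction on $Q(\mathcal S)$ is necessary for that count. Take two outcomes, small $\Delta$, $p_1=\frac12$ and $p_2=0$. Compare the instances
$$(P(1),Q(1))=\big(\Delta,\tfrac12\big)\qquad\text{and}\qquad(P(1),Q(1))=\big(\Delta+\tau,\tfrac12-2\epsilon\big).$$
Both satisfy the promise, and their answers differ. Implemented as rotations, the two oracles $U_Q$ are $\mathcal O(\epsilon)$ apart, and the two oracles $U_P$ become arbitrarily close as $\tau\downarrow0$. The hybrid argument of Appendix B therefore forces $\Omega(1/\epsilon)$ queries to $U_Q$.

## Appendix B. Quantum lower bound

For completeness, we recall why $1/\sqrt\Delta$ is optimal, following Refs. [1, 9]. For $\Delta<\frac16$, take
$$P_0=(\Delta,3\Delta,1-4\Delta),\qquad P_1=(3\Delta,\Delta,1-4\Delta).$$
Both have $\zeta=0$, and their rare-event distributions are different point masses. Let $U_{P_1}$ be $U_{P_0}$ followed by the plane rotation taking $|P_0\rangle$ to $|P_1\rangle$. Then $\|U_{P_0}-U_{P_1}\|=\||P_0\rangle-|P_1\rangle\|\le2\sqrt\Delta$.

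Exchanging the oracles one query at a time moves the final state of a $t$-query circuit by at most $2t\sqrt\Delta$. A sampler with error at most $\frac13$ has output distributions at least $\frac13$ apart on these two inputs. Hence $t\ge1/(6\sqrt\Delta)$.

## Appendix C. Related works

Estimating the probability of a sampled outcome by amplitude estimation [2] goes back to Bravyi, Harrow and Hassidim [5]. The closest precursor of our filter is due to Bera and Tharrmashastha [6]. They estimate outcome probabilities in superposition, compare them with a threshold, and amplify. Their goal is to detect outcomes above the threshold, and their amplification has a logarithmic overhead.

The function $|D|^{2m+2}$ is the classical generalized Jackson kernel, and $w$ is a discrete B-spline. O'Brien and Sünderhauf [7] proved that B-spline windows give phase estimation exponentially small tails; see Ref. [10] for other windows. Lemma 1 proves the case we need directly.

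The recursion of tripling and filtering is that of Ref. [8]. Jeffery, Somma, Witteveen and de Wolf [11] recently applied it to ground-state preparation, where Chen et al. [12] remove the analogous logarithm with transducers. Bae [13] applied it to minimum finding, also with a shared workspace. Rare event sampling further requires that the proportions within $\mathcal R$ be preserved and that an ambiguous region be tolerated. Equation (2) handles both.

The initial rotation in part (a) is the standard device for exact amplification [2]. In part (b), trying geometrically growing costs follows Ref. [14], and bounding the loss of amplitude by a sum of success probabilities follows Refs. [8, 15].
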